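# The Computational Price of Noisy Side Information in Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy features can reduce the number of observations needed to complete a matrix. We ask whether a polynomial-time algorithm can obtain this reduction, and show under standard average-case assumptions that in general it cannot. Suppose first that the features leave a residual of trace norm $\mathcal N$. For bounded losses, $O(\mathcal N\sqrt n)$ observations are known to suffice under any sampling distribution. We prove that efficient algorithms need $\mathcal N^{2-o(1)}$, and that this exponent is attained. In particular, the classical $n^{3/2}$ bound becomes $n^{2-o(1)}$. Suppose next that $d$ features are exact except on a few rows. Then $\tilde O(d)$ effective observations suffice statistically. We prove that $n^{1/2+\epsilon}$ corrupted rows can force efficient algorithms to use $n^{1-o(1)}$, essentially as many as without features. The proof turns the non-rigidity of Hadamard matrices into a reduction from planted clique.

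## 1 Introduction

Many matrix completion problems come with features of the rows and columns. When the features span the latent factors, the sample complexity depends on the feature dimension $d$ and hardly at all on the matrix size $n$ [14, 21]. Real features are imperfect, so one would like to know how much of this gain survives noise.

Chiang, Hsieh and Dhillon [6] studied this question through the DirtyIMC model $XMY^T+N$, in which a residual $N$ absorbs what the features miss. For bounded Lipschitz losses they proved that $O(\mathcal N\sqrt n)$ observations suffice when $\|N\|_*\le\mathcal N$. They also applied their bound to features with a limited number of corrupted rows. However, a bounded loss that is not constant is not convex, whereas their algorithm minimizes a convex objective. Likewise, deciding which feature rows to distrust is a non-convex problem. The statistical benefit of noisy features therefore need not be available in polynomial time.

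We show that it is not available, even to algorithms that may output an arbitrary matrix. Our contributions are as follows.

- **Trace-norm residuals.** For $\mathcal N=n^\beta$ with $1/2<\beta\le1$, the polynomial-time sample exponent is exactly $2\beta$, while the statistical exponent is at most $\beta+1/2$. This holds for every bounded Lipschitz loss that can tell two labels apart. The lower bound assumes that noisy XOR is hard.
- **Corrupted feature rows.** Corrupting a polynomially small fraction of the rows has a vanishing effect statistically. It can nevertheless raise the effective sample size needed by efficient algorithms from $\tilde O(d)$ to nearly $\min(n,d^2)$. For suitable $d=n^{1-c}$, just $n^{1/2+\epsilon}$ corrupted rows remove the whole polynomial gain. The lower bound assumes that planted clique is hard.

Section 2 reviews earlier work, Section 3 defines the models, and Section 4 states the results. Algorithms and proofs are given in the appendices.

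## 2 Related Work

Shamir and Shalev-Shwartz [19] proved the distribution-free $n^{3/2}$ bound for matrices of trace norm $O(n)$, assuming bounded losses or bounded predictions. For convex losses and bounded entries it is attained efficiently, even online [12]. DirtyIMC [6, 7] extends the bound to noisy features. Later work treats distribution-free inductive completion [16], online completion with side information [13], and efficient estimation with inexact feature subspaces [22]. These works give positive results under convexity or regularity assumptions.

Hardt et al. [11] proved hardness of matrix completion when the output must have low rank. Our lower bounds place no restriction on the output. In this respect they resemble the sample–time tradeoff for sparse halfspaces in [9].

Several of our tools are borrowed. Daniely [8] proved hardness of agnostically learning halfspaces by observing that a parity agrees with a low-degree polynomial on most inputs. Theorem 1 packs many copies of his construction into a trace-norm ball, and Proposition 1 is a direct translation of it. With constant arity, that construction corrupts a constant fraction of the rows.

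To reach a polynomially small fraction, we use the non-rigidity of the Walsh–Hadamard matrix, due to Alman and Williams [2]. We combine it with Gaussianization and cloning of planted clique [17, 5], and with the idea of rotating the resulting Gaussian matrix [4]. The new step is to use the low-rank part of the Hadamard matrix as the features and its sparse part as their corruption. Algorithm 2 uses a regularized form of outlier removal [10].

## 3 Two Models of Noisy Features

The target is $R\in\mathbb R^{n\times n}$. The feature matrices $X,Y\in\mathbb R^{n\times d}$ have rows $\mathbf x_i,\mathbf y_j$ and are given to the algorithm. All parameters are polynomially bounded and efficiently computable functions of $n$. Logarithms are natural, and $\tilde O$ hides powers of $\log n$.

### 3.1 A Residual of Bounded Trace Norm

We observe $R_{ij}$ at $m$ positions drawn independently from an unknown distribution $\mathcal D$. The loss $\ell(p,r)\in[0,1]$ is efficiently computable and 1-Lipschitz in $p$. The risk of a matrix $f$ is $L(f)=\mathbb E_{\mathcal D}\,\ell(f_{ij},R_{ij})$. Assume $\|\mathbf x_i\|,\|\mathbf y_j\|\le1$, and let

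$$F=\{XMY^T+N:\ \|M\|_*\le\mathcal M,\ \|N\|_*\le\mathcal N\},$$

where $d$ and $\mathcal M$ are constants and $\mathcal N\ge1$. An algorithm *has accuracy $\epsilon$* if its output satisfies $\mathbb E L(f)\le\inf_F L+\epsilon$ for every $R$ and $\mathcal D$. By Lemma 2 of [6], empirical risk minimization has accuracy $\epsilon$ with

$$m=O(\mathcal N\sqrt n/\epsilon^2).\tag{1}$$

We call $\ell$ *separating* if there are rational labels $r_\pm$ and predictions $p_\pm$ such that

$$\ell_*:=\frac{\ell(p_+,r_+)+\ell(p_-,r_-)}2\ <\ \ell_0:=\inf_p\frac{\ell(p,r_+)+\ell(p,r_-)}2 .$$

Thus $\ell_0$ is the loss of a blind guess. The ramp loss and the clipped absolute and squared losses, suitably scaled, are all separating.

### 3.2 Corrupted Feature Rows

Here $R=\mathbf u\mathbf v^T$, where $\mathbf u,\mathbf v$ have integer entries in $[-\Lambda,\Lambda]$ for a known integer $\Lambda\ge1$. We say that $X$ is *$g$-corrupted for $\mathbf u$* if some $\mathbf a$ satisfies $\mathbf x_i^T\mathbf a=u_i$ for all but $g$ indices $i$. We assume this for $(X,\mathbf u)$ and for $(Y,\mathbf v)$. This is the row-sparse noise of [6, Theorem 3], with a general feature matrix.

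Each of the $m$ observations is a uniformly random entry plus independent Gaussian noise of variance $\tau^2$. The error of an estimate is $\|\hat R-R\|_F^2/n^2$. We write $\Gamma=\tau^2+\Lambda^4$ and call $m/\Gamma$ the *effective sample size*. As usual, Gaussian variables may be sampled and manipulated at unit cost; see [17] for discretization.

## 4 Theoretical Analysis

### 4.1 Preliminaries

Two distributions are *indistinguishable* if every randomized polynomial-time test accepts them with probabilities that differ by $o(1)$.

**Assumption 1 (Noisy XOR).** *Fix $\nu\in(0,1/2)$ and any sufficiently large constant $K$. Let $\mathbf z\in\{\pm1\}^{n_0}$ be uniform, where $n_0=\lceil n^{3/K}\rceil$. Let $C_1,\dots,C_n$ be independent uniform $K$-subsets of $[n_0]$. Let $s_j=\prod_{l\in C_j}z_l$, flipped independently with probability $\nu$. Then $(C_j,s_j)_{j\le n}$ is indistinguishable from the same sets with independent uniform signs.*

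Assumptions of this type appear in [1, 8]. Ours involves only $n_0^{K/3}$ equations, while known polynomial-time algorithms need about $n_0^{K/2}$ [18].

**Assumption 2 (Planted clique [15, 3]).** *Fix $\omega<1/2$. The random graph $G(2n,1/2)$ is indistinguishable from the same graph with a clique planted on $b\le n^\omega$ uniformly random vertices.*

Both lower bounds rely on the following known facts about parities, which we prove for completeness.

**Lemma 1 ([8]).** *Let $w\le K$ and $D\ge0$ be integers. There is a univariate polynomial $P$ of degree at most $D$ such that $P(z_1+\dots+z_w)=z_1\cdots z_w$ for all but a $2e^{-D^2/2K}$ fraction of $\{\pm1\}^w$.*

Let $Q=2^q$, and let $H$ be the $Q\times Q$ matrix $H_{AB}=(-1)^{|A\cap B|}$ indexed by subsets of $[q]$. Call $(\rho,\sigma)\in(0,1)^2$ *admissible* if the following holds for all large $q$. In time $\mathrm{poly}(Q)$ one can construct a matrix $V$ with at most $Q^\rho$ columns, such that every column of $H$ agrees with a vector in $\mathrm{col}(V)$ outside at most $Q^\sigma$ coordinates.

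**Lemma 2 ([2]).** *Every $\rho\in(0,1)$ belongs to an admissible pair, and so does every $\sigma\in(0,1)$.*

### 4.2 Sample Complexity with a Trace-Norm Residual

**Theorem 1.** *Suppose Assumption 1 holds and $\ell$ is separating. Fix $\delta,\eta\in(0,1)$, and let $\mathcal D$ be uniform on the first $k\le n$ rows. For large $n$ there are jointly distributed random matrices $R,N^*$ with the following properties.*

*(a) $N^*$ has rank at most $n^\delta$ and entries bounded by a constant. Moreover, $\|N^*\|_*\le n^\delta\sqrt{kn}$ and $\mathbb E L(N^*)\le\ell_*+\eta$.*

*(b) Every polynomial-time algorithm given $m=o(kn)$ observations, and any features computable from $n$ in polynomial time, has $\mathbb E L(f)\ge\ell_0-o(1)$.*

Efficient algorithms thus do no better than guessing until they have seen a constant fraction of the support. The matching upper bound simply memorizes the large entries of the residual.

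**Theorem 2.** *Algorithm 1 runs in polynomial time and has accuracy $3\epsilon$ with $m=O(\mathcal N^2\epsilon^{-4}\log(n/\epsilon))$.*

**Corollary 1.** *Suppose Assumption 1 holds. Let $\ell$ be separating, fix $0<\epsilon<\ell_0-\ell_*$, and let $\mathcal N=n^\beta$ with $1/2<\beta\le1$. Accuracy $\epsilon$ is achievable in polynomial time with $\tilde O(n^{2\beta})$ observations. It is not achievable in polynomial time with $n^{2\beta-c}$ observations for any $c>0$.*

At $\beta=1$ the statistical bound (1) is $n^{3/2}$, while efficient algorithms need $n^{2-o(1)}$. The gap also occurs under uniform sampling. Taking $k=n$ shows that $o(n^2)$ observations are insufficient when $\mathcal N=n^{1+\delta}$.

### 4.3 Sample Complexity with Corrupted Rows

We first record what is achievable.

**Theorem 3.** *Consider the model of Section 3.2.*

*(a) There is an estimator with expected error at most*
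$$32\Lambda^4\,\frac gn+\frac{32\,\Gamma d\log(2\Lambda n+1)}m .$$

*(b) Suppose the coefficient vectors have norm at most 1 and the feature rows have norm at most $n^{C_0}$. There are $c,C>0$, depending only on $C_0$, with the following property. If $1/n\le\epsilon\le1/2$,*
$$g\le \frac{c\,\epsilon^2n}{d\log n}\qquad\text{and}\qquad \frac m\Gamma\ge\frac{Cd\log^3n}{\epsilon^2},$$
*then Algorithm 2 runs in polynomial time and has expected error $O(\epsilon\Lambda^4)$.*

Any polynomially bounded instance meets the norm condition after rescaling. For $\Lambda=O(\log n)$, effective sample size $\tilde O(d)$ therefore suffices statistically when $g=o(n/\log^4n)$, and suffices efficiently when $gd$ is somewhat smaller than $n$. Our second main result shows that efficient algorithms cannot cover the whole statistical range.

**Theorem 4.** *Suppose Assumption 2 holds. Fix an admissible pair $(\rho,\sigma)$ and $\omega\in(0,1/2)$. Let $n$ be a power of two, let $b$ be the largest power of two not exceeding $n^\omega$, and put $Q=n/b$ and $\Lambda=\lceil\log n\rceil$. There are explicit features $X=Y$ with $d\le bQ^\rho$, and random integer vectors $\mathbf u,\mathbf v$, with the following properties.*

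*(a) With probability $1-o(1)$, both vectors have entries in $[-\Lambda,\Lambda]$ and squared norm at least $n/3$, and $X$ is $bQ^\sigma$-corrupted for both.*

*(b) If $m\le n^2$ and $\tau\ge Q\log^2n$, then the output of every polynomial-time algorithm satisfies*
$$\frac{\langle\hat R,R\rangle}{\|\hat R\|_F\|R\|_F}\to0\quad\text{in probability},$$
*where the ratio is taken to be zero if $\hat R=0$.*

The effective sample size in (b) can be as large as $(1-o(1))b^2/\log^4n$. The corrupted rows and columns carry a vanishing share of $\|R\|_F^2$, yet the algorithm fails on the whole matrix.

**Corollary 2.** *Suppose Assumption 2 holds, and consider instances with $d\le n^\alpha$, $g\le n^\gamma$ and $\Lambda=\lceil\log n\rceil$.*

*(i) For every $\gamma\in(1/2,1)$ there is $\alpha<1$ such that, for every $\delta>0$, effective sample size $n^{1-\delta}$ does not guarantee constant correlation with $R$ in polynomial time.*

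*(ii) For every $\alpha\in(0,1)$ and $\delta>0$ there is $\gamma<1$ such that the same holds at effective sample size $n^{\min(2\alpha,1)-\delta}$.*

*In both cases, effective sample size $\tilde O(n^\alpha)$ gives vanishing error with unlimited computation.*

The exponent 1 in (i) is optimal, since Algorithm 2 attains it with the uninformative features $X=Y=I$ (rescaled).

If a constant fraction of the rows may be corrupted, Daniely's construction gives hardness without observation noise.

**Proposition 1.** *Suppose Assumption 1 holds, and fix $\delta,\eta\in(0,1)$. There are random instances with $\Lambda=1$, $\tau=0$ and $d\le n^\delta$ that satisfy $g\le\eta n$ with probability $1-o(1)$, on which every polynomial-time algorithm has expected error at least $1-m/n-o(1)$. This holds even if the algorithm chooses its observations adaptively.*

## 5 Conclusions

In both models, features that are good enough statistically can be unusable by efficient algorithms. For trace-norm residuals we determined the efficient sample exponent. That result is agnostic: it needs a small fraction of entries on which the comparator is wrong, and it does not conflict with guarantees for convex losses.

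For corrupted rows, two questions remain open. We have not located the boundary between Theorem 3(b) and Theorem 4; better non-rigidity bounds for $H$ would immediately enlarge the hard region. Also, Theorem 4 uses many observations with large noise. Appendix C gives evidence, but not a reduction, that the same barrier holds with few observations and constant noise.

## Appendix A: Polynomial-Time Algorithms

**Algorithm 1** Sparse residual fitting

> **Input:** observations, $X,Y$, parameters $\mathcal M,\mathcal N,\epsilon$. Put $s=\lceil\mathcal N^2/\epsilon^2\rceil$.
>
> **for** each $M$ with entries in $(\epsilon/d)\mathbb Z\cap[-\mathcal M,\mathcal M]$ **do**
> 1. At each observed position, find the residual in $\epsilon\mathbb Z\cap[-\mathcal N,\mathcal N]$ that most reduces the empirical loss of $XMY^T$.
> 2. Let $N$ keep the at most $s$ residuals with the largest reductions, and be zero elsewhere.
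>
> **return** the matrix $XMY^T+N$ of smallest empirical loss.

**Algorithm 2** Trimmed spectral completion

> **Input:** observations $(i_t,j_t,o_t)$, $X,Y$, parameter $\epsilon$. Put $\lambda=d\log(1+n^{2C_0+1})/(\epsilon n)$.
> 1. Set $\bar X=X$. While $\Pi=\bar X(I+\bar X^T\bar X)^{-1}\bar X^T$ has some $\Pi_{ii}>\lambda$, set row $i$ of $\bar X$ to zero and recompute $\Pi$.
> 2. Obtain $\Pi'$ from $Y$ in the same way.
> 3. Put $A_t=(n^2/m)\,o_t\,\Pi\mathbf e_{i_t}\mathbf e_{j_t}^T\Pi'$.
>
> **return** the best rank-one approximation of $\sum_tA_t$.

## Appendix B: Proofs

### Proof of Lemma 1

*Proof.* The product of the signs is determined by their sum. The sum has a fixed parity, so it takes at most $D+1$ values in $[-D,D]$. Let $P$ interpolate the product at those values. By Hoeffding's inequality, the sum leaves $[-D,D]$ with probability at most $2e^{-D^2/2K}$. $\square$

### Proof of Lemma 2

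*Proof.* Let $h$ be the binary entropy in bits. We view a column of $H$ as a function of the $q$ indicator bits of $A$.

Given $\rho$, choose $\theta\in(0,1/2)$ with $h(\theta)\le\rho$. Let the columns of $V$ be the multilinear monomials of degree at most $D=\lfloor\theta q\rfloor$. There are at most $Q^{h(\theta)}$ of them. Each column of $H$ is a parity of at most $q$ bits. By Lemma 1, it agrees with a vector in $\mathrm{col}(V)$ outside $2Qe^{-D^2/2q}$ coordinates. For large $q$ this number is at most $Q^{1-\theta^2/2}$.

Given $\sigma$, choose $\theta\in(0,1/8)$ with $h(4\theta)<\sigma$. Call a set *balanced* if its size is within $\theta q$ of $q/2$. Let the columns of $V$ be:

- the multilinear monomials of degree at most $(1/2-2\theta)q$;
- the coordinate vectors of the unbalanced sets $A$;
- the columns of $H$ indexed by unbalanced sets $B$.

By Hoeffding's inequality there are at most $5Qe^{-2\theta^2q}\le Q^{1-2\theta^2}$ columns for large $q$.

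It remains to handle a balanced $B$. Let $P$ interpolate $(-1)^t$ at the integers in $[\theta q,(1/2-\theta)q]$. Then $A\mapsto P(|A\cap B|)$ lies in $\mathrm{col}(V)$, and we can correct it at every unbalanced $A$. At any remaining error, $A$ is balanced and $|A\cap B|$ lies outside the interval. Therefore

$$|A\triangle B|=|A|+|B|-2|A\cap B|$$

is below $4\theta q$ or above $(1-4\theta)q$. For large $q$ there are at most $2Q^{h(4\theta)}\le Q^\sigma$ such sets $A$. $\square$

Newton's interpolation formula and Möbius inversion show that all coefficients used here have size $2^{O(q)}$. The instances of Theorem 4 are therefore polynomially bounded.

### Proof of Theorem 1

*Proof.* Put $\nu=\eta/3$ and $D=\lfloor\delta K/4\rfloor$. Take $K$ large enough that Assumption 1 applies and $2e^{-D^2/2K}\le\eta/3$. Let $P$ be given by Lemma 1 with $w=K$.

**Construction.** Attach a random set $C_j$ to each column, as in Assumption 1. Attach an independent uniform $\mathbf z^{(i)}\in\{\pm1\}^{n_0}$ to each row $i\le k$. Let $s_{ij}$ be $\prod_{l\in C_j}z^{(i)}_l$, flipped independently with probability $\nu$. For $i\le k$ define

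$$R_{ij}=r_{s_{ij}},\qquad N^*_{ij}=\frac{p_++p_-}2+\frac{p_+-p_-}2\,P\Big(\sum_{l\in C_j}z^{(i)}_l\Big).$$

On the other rows put $R_{ij}=r_+$ and $N^*_{ij}=0$.

**Part (a).** On the first $k$ rows, each column of $N^*$ is a polynomial of degree at most $D$ in $\mathbf z^{(i)}$. Hence, for large $n$,

$$\mathrm{rank}(N^*)\le(n_0+1)^D\le3^Dn^{3\delta/4}\le n^\delta.\tag{2}$$

The argument of $P$ lies in $[-K,K]$, so the entries are bounded by a constant $C_1$. Thus

$$\|N^*\|_*\le\sqrt{\mathrm{rank}(N^*)}\,\|N^*\|_F\le C_1n^{\delta/2}\sqrt{kn}\le n^\delta\sqrt{kn}.$$

Each $s_{ij}$ is a uniform sign, and $N^*_{ij}=p_{s_{ij}}$ with probability at least $1-2\eta/3$. Since $\ell\in[0,1]$, we obtain $\mathbb EL(N^*)\le\ell_*+\eta$.

**Part (b).** We turn a completion algorithm into a test for an input $(C_j,s_j)_{j\le n}$. Choose $i^*\in[k]$ and $j^*\in[n]$ uniformly. Set $s_{i^*j}=s_j$ for all $j$, and generate the other rows as above using the given sets. Run the algorithm on $m$ random entries of the first $k$ rows, and let $f$ be its output. Accept with probability $\ell(f_{i^*j^*},R_{i^*j^*})$.

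For a planted input, the rows are independent and identically distributed given the sets. So $(i^*,j^*)$ is independent of $(R,f)$, and the acceptance probability is $\mathbb EL(f)$.

For uniform signs, the position $(i^*,j^*)$ is unobserved with probability at least $1-m/(kn)$. On that event its label is uniform and independent of $f_{i^*j^*}$. The acceptance probability is therefore at least $(1-m/(kn))\ell_0$.

By Assumption 1, the two probabilities differ by $o(1)$. $\square$

### Proof of Theorem 2 and Corollary 1

*Proof.* Let $F'$ consist of the matrices $XMY^T+N$, where $M$ and $N$ lie on the grids of Algorithm 1 and $N$ has at most $s$ nonzero entries. For fixed $M$ the empirical loss separates over positions, so the algorithm minimizes it exactly over $F'$. The running time is polynomial because $d$ is constant.

Take a member of $F$, and round the entries of $M$ and $N$ toward zero onto the grids. Each of the two roundings changes a prediction by at most $\epsilon$. Since $\|N\|_F\le\mathcal N$, at most $s$ entries of $N$ survive. Hence $\min_{F'}L\le\inf_FL+2\epsilon$.

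By Hoeffding's maximal inequality, the expected excess risk within $F'$ is at most $\sqrt{\log|F'|/(2m)}$. Since $\log|F'|=O(s\log(n/\epsilon))$, Theorem 2 follows.

For the lower bound in Corollary 1, choose $0<2\delta<\min(c,2\beta-1)$ and $0<\eta<\ell_0-\ell_*-\epsilon$. Apply Theorem 1 with $k=\lfloor n^{2\beta-1-2\delta}\rfloor$. Then $N^*\in F$ and $n^{2\beta-c}=o(kn)$. Accuracy $\epsilon$ would give $\mathbb EL(f)\le\ell_*+\eta+\epsilon<\ell_0$, contradicting Theorem 1(b). $\square$

### Proof of Theorem 3

*Proof of (a).* Let $U_X$ be the set of vectors obtained from some $X\mathbf a$ by rounding down and clipping to $[-\Lambda,\Lambda]$. Such a vector is determined by $2\Lambda n$ affine inequalities in $\mathbf a\in\mathbb R^d$, so $|U_X|\le(2\Lambda n+1)^d$.

We use least squares over $E=\{\mathbf u'\mathbf v'^T:\mathbf u'\in U_X,\ \mathbf v'\in U_Y\}$. Write $e(f)=\|f-R\|_F^2/n^2$. Some $f_0\in E$ equals $R$ outside $g$ rows and $g$ columns, so $e(f_0)\le8\Lambda^4g/n$.

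Let $Z_f$ be the total squared loss of $f$ minus that of $R$. One observation contributes $\Delta^2-2\tau\xi\Delta$, where $\Delta=f_{ij}-R_{ij}$ and $\xi$ is standard Gaussian. Put $\theta=1/(4\Gamma)$. Since $\Delta^2\le4\Lambda^4$,

$$\mathbb E\,e^{-\theta(\Delta^2-2\tau\xi\Delta)}\le\mathbb E\,e^{-\theta\Delta^2/2}\le1-\theta e(f)/4 .$$

It follows that $\mathbb E\sum_{f\in E}\exp\{\theta(me(f)/4-Z_f)\}\le|E|$. We also have $Z_{\hat R}\le Z_{f_0}$ and $\mathbb EZ_{f_0}=me(f_0)$. Jensen's inequality now gives

$$\mathbb E\,e(\hat R)\le4e(f_0)+\frac{4\log|E|}{\theta m},$$

which is the stated bound. $\square$

For part (b), we need the following inequality.

**Lemma 3 ([20, Theorem I]).** *Let $S_t$ be independent centered $n\times n$ matrices, and let $v_0$ be the larger of $\|\sum_t\mathbb ES_tS_t^T\|_2$ and $\|\sum_t\mathbb ES_t^TS_t\|_2$. Then*
$$\mathbb E\Big\|\sum_tS_t\Big\|_2^2=O\Big(v_0\log2n+\log^2(2n)\,\mathbb E\max_t\|S_t\|_2^2\Big).$$

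*Proof of (b).* Each deletion multiplies $\det(I+\bar X^T\bar X)$ by $1-\Pi_{ii}\le e^{-\lambda}$. The determinant starts at no more than $(1+n^{2C_0+1})^d$ and remains at least 1. So at most $\epsilon n$ rows are deleted.

Let $\mathbf w=\bar X\mathbf a$. By Cauchy–Schwarz, $w_i^2\le\lambda(1+\|\mathbf w\|^2)$. Let $J$ be the sum of $w_i^2$ over the corrupted rows. For small $c$ we have $g\lambda\le\epsilon$, and so

$$J\le\epsilon(1+\Lambda^2n+J).$$

Thus $J\le4\epsilon\Lambda^2n$. The vectors $\mathbf u$ and $\mathbf w$ differ only on deleted or corrupted rows, so $\|\mathbf u-\mathbf w\|^2=O(\epsilon\Lambda^2n)$.

We have $0\preceq\Pi\preceq I$ and $\|(I-\Pi)\bar X\|_2\le1/2$. Therefore $\|\mathbf u-\Pi\mathbf u\|^2=O(\epsilon\Lambda^2n)$. The same argument applies to $\mathbf v$, giving

$$\|R-\Pi R\Pi'\|_2^2=O(\epsilon\Lambda^4n^2).\tag{3}$$

Next, $\mathbb E\sum_tA_t=\Pi R\Pi'$ and $\|\Pi\mathbf e_i\|^2,\|\Pi'\mathbf e_j\|^2\le\lambda$. For $S_t=A_t-\mathbb EA_t$, this gives

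$$v_0\le\frac{\Gamma\lambda n^3}m,\qquad \mathbb E\max_t\|S_t\|_2^2=O\Big(\frac{\Gamma\lambda^2n^4\log n}{m^2}\Big).$$

By Lemma 3 and the assumption on $m$, we have $\mathbb E\|\sum_tS_t\|_2^2=O(\epsilon n^2)$. Finally, both $\hat R$ and $R$ have rank at most one, so $\|\hat R-R\|_F\le2\sqrt2\,\|\sum_tA_t-R\|_2$. Combining these bounds with (3) completes the proof. $\square$

### Proof of Theorem 4

We first need two standard transformations [17, 5].

**Lemma 4.** *(i) Let $\mu=1/\log n$. There is an efficient random map sending the bit 1 to a Gaussian of mean $\mu$ and variance 1, and a uniform bit to a standard Gaussian. Both statements hold up to total variation $e^{-\Omega(\log^2n)}$.*

*(ii) A Gaussian of unknown mean and known variance $\tau_0^2$ can be turned into $c$ independent Gaussians with the same mean and variance $c\tau_0^2$.*

*Proof.* For (i), let $\varphi_\mu$ be the Gaussian density with mean $\mu$ and variance 1. On input 1, sample from $\varphi_\mu$. On input 0, sample from the density proportional to $(2\varphi_0-\varphi_\mu)_+$. Rejection sampling from $\varphi_0$ does this with success probability at least $1/2$ per trial, and we allow $n$ trials.

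The function $2\varphi_0-\varphi_\mu$ has integral 1 and is negative only beyond $(\log2)/\mu+\mu/2$. Its negative part therefore has mass $e^{-\Omega(\log^2n)}$. So the average of the two output densities is this close to $\varphi_0$.

For (ii), map $Z$ to $Z+\tau_0\sqrt c\,(\xi_t-\bar\xi)$ for $t=1,\dots,c$. Here the $\xi_t$ are independent standard Gaussians with average $\bar\xi$. The outputs are jointly Gaussian with covariance $c\tau_0^2I$. $\square$

With Lemma 4, we can prove the theorem.

*Proof.* **Construction.** Let $V$ be the matrix supplied by admissibility, and define

$$X=Y=I_b\otimes V,\qquad \tilde H=I_b\otimes H.$$

Then $d\le bQ^\rho$, and $\tilde H/\sqrt Q$ is orthogonal. Choose a uniform $b$-subset of $[2n]$. Let $S$ and $T$ be its intersections with the two halves, each identified with $[n]$. Put

$$\mathbf u=\tilde H\mathbf 1_S,\qquad\mathbf v=\tilde H\mathbf 1_T.$$

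**Part (a).** With probability $1-o(1)$ we have $|S|,|T|\ge b/3$. In that case $\|\mathbf u\|^2=Q|S|\ge n/3$, and similarly for $\mathbf v$.

A fixed block of $Q$ vertices contains at least $\Lambda$ chosen vertices with probability at most

$$\binom b\Lambda\Big(\frac Q{2n}\Big)^\Lambda\le\frac1{\Lambda!}.$$

A union bound over the $2b$ blocks gives $\|\mathbf u\|_\infty,\|\mathbf v\|_\infty\le\Lambda$ with probability $1-o(1)$.

Each column of $\tilde H$ agrees with a vector in $\mathrm{col}(X)$ outside $Q^\sigma$ coordinates. Both $\mathbf u$ and $\mathbf v$ are sums of at most $b$ such columns. So $X$ is $bQ^\sigma$-corrupted for both.

**Part (b): generating observations.** Take a graph on $2n$ vertices. Apply Lemma 4(i) independently to the $n^2$ adjacency bits between its halves, and call the resulting matrix $W$. Write $G,G'$ for matrices of independent standard Gaussians.

Without a planted clique, $W$ is within total variation $o(1)$ of $G$. With a planted clique of size $b$, condition on its two parts $S,T$. Then $W$ is within total variation $o(1)$ of $\mu\mathbf 1_S\mathbf 1_T^T+G$. We may work with these ideal distributions. By orthogonal invariance,

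$$Z:=\mu^{-1}\tilde HW\tilde H^T=
\begin{cases}
(Q\log n)\,G' & \text{without a planted clique},\\
\mathbf u\mathbf v^T+(Q\log n)\,G' & \text{with a planted clique}.
\end{cases}$$

Apply Lemma 4(ii) entrywise to obtain $Z^{(0)},\dots,Z^{(\Lambda)}$. Given the mean matrix, these copies are independent, with noise level

$$\tau_1=Q\sqrt{\Lambda+1}\,\log n\le\tau .$$

Draw $m$ uniform positions. Answer the $t$-th occurrence of a position using $Z^{(t)}$, adding independent Gaussian noise of variance $\tau^2-\tau_1^2$. If some position occurs more than $\Lambda$ times, stop and reject. Since $m\le n^2$, this has probability at most $n^2/(\Lambda+1)!=o(1)$.

In the planted case we have thus simulated the model of Section 3.2 up to total variation $o(1)$, without using $Z^{(0)}$.

**Part (b): the test.** Run the completion algorithm with features $X$, and let $\hat R$ be its output. Reject if $\hat R=0$. Otherwise compute

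$$\zeta=\frac{\langle Z^{(0)},\hat R\rangle}{\tau_1\|\hat R\|_F},$$

and accept if $|\zeta|>\log n$.

Without a planted clique, $\zeta$ is standard Gaussian given $\hat R$. The test then accepts with probability $o(1)$.

With a planted clique, condition on $S,T,\hat R$. Then $\zeta$ is Gaussian with variance 1 and mean

$$\frac{\langle\hat R,R\rangle}{\|\hat R\|_F\|R\|_F}\cdot\frac{\|R\|_F}{\tau_1}.$$

On the event in (a), the second factor is at least $b/(3\log^2n)$, which grows polynomially in $n$.

Suppose the first factor does not tend to zero in probability. Then for some fixed $\epsilon>0$ and infinitely many $n$, its absolute value is at least $\epsilon$ with probability at least $\epsilon$. For those $n$, the test accepts with probability at least $\epsilon-o(1)$. This contradicts Assumption 2. $\square$

### Proof of Corollary 2

*Proof.* Adding noise lowers the effective sample size, so it suffices to consider small $\delta$. Take $m=n^2$ in Theorem 4. Since $Q\ge\sqrt n$,

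$$d\le nQ^{\rho-1}\le n^{(1+\rho)/2},\qquad g\le nQ^{\sigma-1}\le n^{(1+\sigma)/2}.$$

Recovery is hard up to effective sample size $n^{2\omega-o(1)}$.

For (i), set $\sigma=2\gamma-1$ and take $\rho$ from Lemma 2. Put $\alpha=(1+\rho)/2$ and $\omega=1/2-\delta/4$.

For (ii), set $\rho=\delta/4$ and $\omega=\min(\alpha,1/2)-\delta/4$. Then $d\le n^{\omega+\rho}\le n^\alpha$. Take $\sigma$ from Lemma 2 and put $\gamma=(1+\sigma)/2$.

The statistical claim follows from Theorem 3(a). $\square$

### Proof of Proposition 1

*Proof.* Use $K,D,\nu,P$ from the proof of Theorem 1. Given $(C_j,s_j)_{j\le n}$, let $\mathbf x_j$ list the coefficients of $P(\sum_{l\in C_j}z_l)$ in the multilinear monomials of degree at most $D$. By (2), $d\le n^\delta$. Put $u_j=s_j$ and $\mathbf v=\mathbf 1$, with constant column features.

In the planted case, let $\mathbf a$ list the monomials evaluated at $\mathbf z$. With probability $1-o(1)$, the fraction of positive coordinates of $\mathbf z$ is $1/2+o(1)$. Given such a $\mathbf z$, the events $\mathbf x_j^T\mathbf a\ne u_j$ are independent, each with probability at most $2\eta/3+o(1)$. Hence $g\le\eta n$ with probability $1-o(1)$.

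Run the algorithm and clip its output to $[-1,1]$, which cannot increase its error. Accept with probability equal to one quarter of the error. For uniform signs, at least $n-m$ rows are unobserved, and each of their entries has expected squared error at least 1. Assumption 1 transfers this bound to the planted case. $\square$

## Appendix C: Evidence for Constant Observation Noise

The following calculation concerns low-degree tests only. Use the features of Theorem 4 with $b=Q=\sqrt n$. Let each block of $\mathbf u$ and $\mathbf v$ be an independent uniform column of $H$, so that $R$ is a sign matrix. Observe $m$ uniform entries, each flipped with probability $(1-\theta)/2$ for a constant $\theta\in(0,1)$.

Consider the likelihood ratio against uniform signs, projected onto sums of functions of at most $D$ observations. Its squared norm is

$$\sum_{t=0}^D\binom mt\,\mathbb E\Big(\theta^2\,\frac{\langle\mathbf u,\mathbf u'\rangle\langle\mathbf v,\mathbf v'\rangle}{n^2}\Big)^t,$$

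where primes denote independent copies. The columns of $H$ are orthogonal, so $\langle\mathbf u,\mathbf u'\rangle/n=J/Q$ with $J\sim\mathrm{Bin}(Q,1/Q)$. The moment $\mathbb EJ^t$ is at most the $t$-th Bell number, and hence at most $t^t$.

The sum is therefore at most $1+\sum_{t\ge1}(mD^2/n)^t$, which is $1+o(1)$ when $mD^2=o(n)$. Thus, with $n^{1-\delta}$ observations, tests of degree $n^{\delta/3}$ cannot separate these instances from pure noise.
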